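# Covariance Matching in Unknown Noise: A Capacity Formula for Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many uncorrelated Gaussian sources can be identified from multiple measurement vectors when the noise covariance is only known to lie in a given set. The $m\times N$ design matrix is Gaussian and independent of the noise. The number of sources satisfies $m\ll K\ll N$, with $K\ln(N/K)$ of order $m^2$. We study the regime in which the sources and the sampling error perturb the sample covariance on the same scale, and the noise departs from whiteness by at most that scale. Apart from this bound and a fixed trace, the set is arbitrary.

For equal source powers, the recoverable fraction of the support drops from one to zero at $K\ln(N/K)=Cm^2$, where $C$ is a minimum of entropy differences over the set. The same threshold governs exact recovery if the normalized power exceeds a constant and $N\ge K^d$ for some $d>1$. For unequal powers of a common order, we find the threshold for recovering all but a vanishing fraction of the support. When the noise spectrum converges and the noise eigenvectors are completely unknown, $C$ is an increment of Voiculescu's free entropy. This value is approached by an exhaustive covariance matching rule that uses no noise model. It is approached in polynomial time if the source powers can be chosen to suit the noise spectrum.

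*Keywords:* Model selection, covariance matching, sparse multiple measurement vector model, unknown noise covariance, free entropy, all-or-nothing transition

## 1. Introduction

The covariance of an $m$-dimensional measurement has $m^2$ real parameters. Covariance-based methods can therefore identify many more uncorrelated sources than there are sensors [2, 3]. For random designs in known white noise, Fengler et al. [4] showed that order $m^2/\ln^2(N/K)$ sources can be identified among $N$ candidates, provided that the number of snapshots is much larger than the number $K$ of sources. If a new design is drawn for each snapshot, the required number of snapshots is known up to constants [5].

Unknown correlated noise is usually handled with signal-free training data [6] or with a parametric model [7]. Owrang, Bresler and Jansson [1] took the second route for sparse regression. They place the noise covariance in a known linear space of dimension $\kappa\le m^2-2K$, eliminate it by generalized least squares, and apply a non-negative Lasso. Their condition on $\kappa$ counts equations. It does not tell us how many sources a finite sample can reveal. It also assigns no value to nonlinear knowledge, such as a bound on the noise eigenvalues, and it allows no sources at all when the noise is unstructured.

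In this paper, we replace the count by a capacity formula, for Gaussian designs in the regime of Section 2.1. Theorem 1 gives the sharp threshold for any noise set allowed in that regime. The threshold is of order $m^2/\ln(N/K)$ sources, and for bounded noise power it is reached with order $K$ snapshots. Theorem 2 evaluates it for noise with unknown eigenvectors and gives an estimator that adapts to the noise spectrum. Theorem 3 gives a polynomial-time method under power control. To our knowledge, no such formula was available for unknown noise covariance.

Several ideas come from information theory. These are the view of support recovery as channel decoding [8], random coding against an unknown state [9, 10], information densities [11], minimum entropy decoding [12], and successive decoding with allocated powers [13]. All-or-nothing transitions are known for regression with independent Gaussian entries [14]. Free entropy is due to Voiculescu [15], and it also governs matrix denoising [16]. Our main technical step handles the dependent entries of the Khatri–Rao design beyond the range of the restricted isometry bound in [4]. A wrong support is rejected through the randomness of the sources that it misses, so the wrongly selected columns only have to be counted.

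## 2. Method

### 2.1. Data Model and Problem Formulation

We observe $A\in\mathbb C^{m\times N}$ and

$$y_l=Ax_l+\Sigma^{1/2}\epsilon_l,\qquad l=1,\dots,L. \tag{1}$$

The columns $a_i$ of $A$ and the vectors $\epsilon_l$ are $\mathcal{CN}(0,I)$. The signals are $x_l\sim\mathcal{CN}(0,\operatorname{diag}(p))$, where $p$ has support $\mathcal S$ of cardinality $K$. All these vectors are independent. We write $\|\cdot\|$ for the operator norm, let $m\to\infty$, and assume the following throughout.

- **(A1)** $K/m\to\infty$, $N/K\to\infty$, and $K\ln(N/K)/m^2\to r\in(0,\infty)$.
- **(A2)** $p=\theta/\sqrt{Km}$, and the nonzero $\theta_i$ lie in a fixed interval $[\theta_-,\theta_+]\subset(0,\infty)$. For each $\alpha\in[0,1]$, the sum of the $\lceil\alpha K\rceil$ smallest nonzero $\theta_i^2$, divided by $K$, converges to $t(\alpha)$. We put $t=t(1)$.
- **(A3)** $\Sigma$ belongs to a nonempty, closed, deterministic set $\mathcal N$ of positive semidefinite matrices. All its elements satisfy $\operatorname{tr}\Sigma=m\sigma^2$ and $\|\Sigma-\sigma^2I\|\le b$. Here $b$ is fixed, while $\sigma^2$ may depend on $m$.
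- **(A4)** With $\rho=\sigma^2+\sum_ip_i$, we have $\rho^2m/L\to s\in(0,\infty)$.

These assumptions imply $K=o(m^2)$, $\ln N=o(m)$, $\rho\to\infty$ and $L/m\to\infty$. If $\sigma^2$ is bounded, then $L$ is of order $K$.

We measure performance by the minimax fraction of missed sources,

$$\mathcal M=\inf_{\hat{\mathcal S}}\ \sup\ \mathbb E\,|\mathcal S\setminus\hat{\mathcal S}|/K. \tag{2}$$

The infimum is over randomized estimators with $|\hat{\mathcal S}|=K$. The supremum is over $\mathcal S$, over $\Sigma\in\mathcal N$, and over the assignments of a given list of powers to $\mathcal S$. The expectation includes $A$. Thus the noise covariance cannot depend on the realized design.

### 2.2. The Covariance Model

Let $\mathbb H$ be the real space of Hermitian $m\times m$ matrices. Its dimension is $n=m^2$. We give it the inner product $\langle M,M'\rangle=\operatorname{tr}(MM')/m$ and the corresponding norm $|M|$. For $w\in\mathbb R^N$, define

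$$X_w=\frac1{\sqrt{Km}}\sum_iw_i(a_ia_i^H-I),\qquad u(w)=\frac1K\sum_iw_i^2 .$$

We write $X_{\mathcal T}$ when $w$ is the indicator of a set $\mathcal T$. Let $R=A\operatorname{diag}(p)A^H+\Sigma$. The sample covariance $\hat R=L^{-1}\sum_ly_ly_l^H$ is sufficient given $A$, and

$$W:=\hat R-\rho I=\Xi+X_\theta+E,\qquad \Xi=\Sigma-\sigma^2I,\quad E=\hat R-R. \tag{3}$$

Let $G$ be the Gaussian vector in $\mathbb H$ with mean zero and covariance $n^{-1}\mathrm{Id}$, that is, a normalized GUE matrix. For a prior $\pi$ on $\mathcal N-\sigma^2I$, let $q_v$ be the density of $\Xi+\sqrt v\,G$, where $\Xi\sim\pi$ is independent of $G$. With $h$ denoting differential entropy, put

$$I_\pi(u)=\frac{h(q_{s+u})-h(q_s)}{n},\qquad C(u)=\lim_{m\to\infty}\ \inf_\pi I_\pi(u). \tag{4}$$

Thus $nI_\pi(u)$ is the mutual information of a channel whose input is a GUE matrix of variance $u$ and whose additive noise is $\Xi+\sqrt s\,G$.

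By de Bruijn's identity [23] and the decrease of Fisher information under convolution, $I_\pi$ is concave, $I_\pi(0)=0$, and $0\le I_\pi'(u)\le1/(2(s+u))$. The limit in (4) therefore exists along a subsequence of any sequence of problems, and we assume that it exists. The function $C$ is continuous, concave and nondecreasing, and $C(u)\le\frac12\ln(1+u/s)$.

### 2.3. Minimum Entropy Covariance Matching

The criterion in [1] measures the distance from the residual $\hat R-A\operatorname{diag}(p)A^H$ to a known linear space. When no such space is available, we measure how concentrated the spectrum of the residual is. For a compactly supported probability measure $\nu$ and $\eta>0$, let

$$\chi(\nu)=\iint\ln|x-y|\,d\nu\,d\nu,\qquad \chi_\eta(\nu)=\iint\ln|x-y+i\eta|\,d\nu\,d\nu. \tag{5}$$

Up to an additive constant, $\chi$ is the free entropy [15]. For a matrix $M$, we let $\chi_\eta(M)$ denote the value at its empirical spectral distribution. Our estimate is the support of

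$$\hat\theta\in\arg\min_{\theta'}\ \chi_\eta\Big(\hat R-\frac{A\operatorname{diag}(\theta')A^H}{\sqrt{Km}}\Big). \tag{6}$$

The minimum is over vectors with exactly $K$ nonzero entries, each a multiple of $\eta^2$ in $(0,\theta_+]$. The criterion depends only on differences of eigenvalues, so it does not even use $\sigma^2$.

### 2.4. Support Recovery When $L$ is Finite

**Theorem 1.** *Assume (A1)–(A4).*

*(a) We have $\mathcal M\to0$ if*

$$C(t(\alpha))>\alpha r\quad\text{for all }\alpha\in(0,1]. \tag{7}$$

*(b) If $C(t(\alpha))<\alpha r$ for some $\alpha$, then $\liminf\mathcal M>0$.*

*(c) For equal powers, $\mathcal M\to0$ if $r<C(t)$, and $\mathcal M\to1$ if $r>C(t)$.*

*(d) Suppose that the powers are equal and $N\ge K^d$ for a fixed $d>1$. There is $t_0=t_0(b,s,d)$ such that, if $t>t_0$ and $r<C(t)$, some estimator satisfies $\Pr(\hat{\mathcal S}=\mathcal S)\to1$ uniformly over $\mathcal S$ and $\Sigma\in\mathcal N$.*

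We make two remarks. First, (7) has a direct meaning. Naming the weakest $\alpha K$ sources takes $\alpha rn$ nats. Once the other sources are known, the sample covariance carries $nC(t(\alpha))$ nats about them. Second, everything known about the noise enters through the single function $C$. No linearity or convexity of $\mathcal N$ is needed.

Next, we evaluate $C$ when the noise eigenvectors are unknown. Let $\mu_v$ denote the free convolution of a measure $\mu$ with the semicircle law of variance $v$. For $v>0$ it has a bounded density, which we write as $\mu_v(x)$ [17].

**Theorem 2.** *Assume (A1)–(A4). Let $\mathcal N=\{U\Sigma U^H:U\text{ unitary}\}$, where the spectral distribution of $\Sigma-\sigma^2I$ converges weakly to $\mu$. Then the limit in (4) exists, and*

$$C(u)=\chi(\mu_{s+u})-\chi(\mu_s)=\frac{2\pi^2}{3}\int_s^{s+u}\!\!\int\mu_v(x)^3\,dx\,dv. \tag{8}$$

*Moreover, suppose that (7) holds and let $\alpha_0>0$. For every sufficiently small fixed $\eta$, the estimator (6) misses at most $\alpha_0K$ sources with probability tending to one.*

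The converse in Theorem 1 applies here to estimators that know every eigenvalue of $\Sigma$. The rule (6) knows none of them and approaches the same threshold. Also, (8) is positive for every $\mu$ and every $u>0$. Hence order $m^2/\ln(N/K)$ sources remain identifiable without any parametrization of the noise.

## 3. Choice of the Source Powers

The estimators above require exhaustive search. In applications such as random access, the received powers can be controlled, and this permits successive decoding in the manner of [13].

Suppose that the nonzero entries of $\theta$ take fixed known values $\vartheta_1<\dots<\vartheta_J$. The value $\vartheta_j$ is taken $K_j$ times, where $K_j/K\to\beta_j>0$. Put $t_j=\sum_{i\le j}\beta_i\vartheta_i^2$. Algorithm 1 ranks the columns by their correlation with the gradient of $\chi_\eta$.

---

**Algorithm 1** Successive covariance matching.

1. Set $M\leftarrow\hat R$.
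2. **for** $j=J$ down to $1$ **do**
3. &emsp;Diagonalize $M=U\operatorname{diag}(\lambda)U^H$.
4. &emsp;Set $F\leftarrow U\operatorname{diag}(f)U^H$, where $f_k=\frac2m\sum_l\frac{\lambda_k-\lambda_l}{(\lambda_k-\lambda_l)^2+\eta^2}$.
5. &emsp;Let $\hat{\mathcal S}_j$ consist of the $K_j$ unselected indices with the largest $a_i^HFa_i$.
6. &emsp;Set $M\leftarrow M-\vartheta_j(Km)^{-1/2}\sum_{i\in\hat{\mathcal S}_j}a_ia_i^H$.
7. **end for**, and return $\bigcup_j\hat{\mathcal S}_j$.

---

**Theorem 3.** *In the setting of Theorem 2, suppose that*

$$\vartheta_j^2\,C'(t_j)>r,\qquad j=1,\dots,J. \tag{9}$$

*Then, for every sufficiently small fixed $\eta$, the fraction of sources missed by Algorithm 1 tends to zero in probability. For any $\mu$, $s$, $t$ and any $r<C(t)$, there are levels and proportions with $t_J=t$ that satisfy (9).*

By Theorem 1(b) with $\alpha=1$, no allocation with the same $s$ and $t$ permits $r>C(t)$. The cost of Algorithm 1 is $O(m^2L+Jm^2N)$. The spectrum $\mu$ is needed to choose the levels, but the algorithm itself does not use it. For equal powers, (9) gives only $r<tC'(t)$.

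## 4. Examples

Put $C_v(u)=\frac12\ln\big(1+u/(s+v)\big)$.

**Proposition 1.** *Let $\sigma^2\ge b$.*

*(i) If $\mathcal N$ consists of all matrices allowed by (A3) with $|\Xi|^2\le v$, where $2\sqrt v<b$, then $C=C_v$.*

*(ii) Let $\mathcal V\subset\mathbb H$ be a linear space that contains $I$ and has dimension $\kappa$, where $\kappa/m^2\to k\in(0,1]$. If $\mathcal N$ consists of all elements of $\mathcal V$ allowed by (A3), then*

$$(1-k)C_0+kC_{b^2/k}\le C\le(1-k)C_0+kC_{b^2/9}.$$

*Proof.* For a white Gaussian input, white Gaussian noise minimizes the mutual information among noises of a given total second moment [23]. This gives the lower bound in (i). The upper bound follows from (8) with a semicircular $\mu$.

In (ii), the channel splits into independent channels on the traceless part $\mathcal V_0$ of $\mathcal V$ and on its orthogonal complement. Since $|\Xi|\le b$, the same extremal property gives the lower bound. For the upper bound, let $\Xi$ be the projection of $bG/3$ onto $\mathcal V_0$. Jensen's inequality gives $\mathbb E\|\Xi\|\le2b/3+o(1)$, so $\Pr(\|\Xi\|\le b)\to1$ by concentration. Revealing whether this event occurs adds at most $\ln2$ to the mutual information. Conditioning on it therefore increases $I_\pi$ by at most $o(1)$. $\square$

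For equal powers $p_0$, part (i) places the transition at

$$K\ln\frac NK=\frac{m^2}{2}\ln\Big(1+\frac{Kmp_0^2}{v+(\sigma^2+Kp_0)^2m/L}\Big). \tag{10}$$

Part (ii) concerns the noise model of [1]. Its first term corresponds to the $m^2-\kappa$ equations left after eliminating the noise. Its second term is the information that elimination discards.

Finally, let $\Xi$ have eigenvalues $\pm b$ with equal multiplicities and unknown eigenvectors. As $b\to\infty$, the two halves of $\mu_v$, recentered, converge to semicircle laws of variance $v/2$, with uniformly bounded densities and supports. Hence (8) tends to $C_0/2$, whereas $C_{b^2}$ tends to zero. Half of the white-noise capacity survives, although this set of covariances spans all of $\mathbb H$.

## 5. Conclusion

Under (A1)–(A4), the entropy difference (4) determines how many sources can be identified with a Gaussian design. A linear noise model is useful but not necessary, because minimum entropy matching approaches the optimal threshold for unknown eigenvectors without one. We proved exact recovery only for equal powers above a constant. We do not know whether the range $tC'(t)<r<C(t)$ can be reached in polynomial time with equal powers. Correlated and deterministic designs also remain open.

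## 6. Appendix

We write w.h.p. for "with probability tending to one" and use $c$ for positive constants independent of $m$. Volume on $\mathbb H$ is normalized so that $\sqrt v\,G$ has density $\gamma_v(M)=v^{-n/2}e^{-n|M|^2/(2v)}$.

We use Gaussian concentration, the usual norm bounds for Gaussian matrices, and Bernstein's inequality [21]. The last states that, for fixed Hermitian $F$ and fixed $\mathcal T$,

$$\Big|\sum_{i\in\mathcal T}(a_i^HFa_i-\operatorname{tr}F)\Big|\le c\big(\sqrt{|\mathcal T|y}\,\|F\|_F+y\|F\|\big) \tag{11}$$

with probability at least $1-2e^{-y}$. The standard net argument for sample covariances gives a constant $c_0>2\sqrt s$ such that, w.h.p.,

$$\|X_\theta\|,\ \|E\|,\ \|W\|\le c_0. \tag{12}$$

A *mixture of variance $v$* is a density $g=\nu*\gamma_v$, where $\nu$ is a compactly supported probability measure. We write $\ell_g=-n^{-1}\ln g$. The first lemma is a known score bound for Gaussian mixtures; see, for example, [20].

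**Lemma 1.** *If $g$ is a mixture of variance $v$, then $\ell_g=\frac12\ln v+D_g^2/(2v)$, where $D_g\ge0$ is 1-Lipschitz.*

*Proof.* Let $d\nu_M(x)$ be the probability measure proportional to $e^{-n|M-x|^2/(2v)}d\nu(x)$. Then

$$D_g(M)^2=\int|M-x|^2d\nu_M+\frac{2v}{n}\mathrm{KL}(\nu_M\|\nu),\qquad\nabla D_g^2=2\int(M-x)\,d\nu_M .$$

Hence $|\nabla D_g^2|\le2D_g$. $\square$

For a prior $\pi$, define $h_\Xi(v)=\mathbb E_G\,\ell_{q_v}(\Xi+\sqrt v\,G)$. Its average under $\pi$ is $h(q_v)/n$. Since $D_{q_v}(M)\le|M|+b$, the quantity $h_\Xi(v)$ is bounded for fixed $v>0$. Lemma 1 and Gaussian concentration give, uniformly in $\pi$ and $\Xi$,

$$\ell_{q_v}(\Xi+\sqrt v\,G)=h_\Xi(v)+o_P(1). \tag{13}$$

**Lemma 2.** *For every sequence of priors and every fixed $u\ge0$,*

$$h_\Xi(s+u)-h_\Xi(s)\ge C(u)-o_P(1).$$

*If $I_\pi(u)\to C(u)$, the left side converges to $C(u)$ in probability.*

*Proof.* Suppose that, along a subsequence, the left side is below $C(u)-\varepsilon$ on a set of prior mass at least $\delta>0$. Let $\pi'$ be $\pi$ conditioned on this set, and let $q'_v=\pi'*\gamma_v$. Then $q'_v\le q_v/\delta$, so

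$$0\le n\int h_\Xi(v)\,d\pi'-h(q'_v)=\mathrm{KL}(q'_v\|q_v)\le\ln(1/\delta).$$

This gives $I_{\pi'}(u)\le C(u)-\varepsilon+o(1)$, contradicting (4). The second claim follows because the left side is bounded and has mean $I_\pi(u)$. $\square$

**Lemma 3.** *Fix $B\ge1$. For every deterministic 1-Lipschitz function $\varphi$ on $\mathbb H$,*

$$\sup_{w\in[-B,B]^{\mathcal S}}\Big|\varphi(E+X_w)-\mathbb E\,\varphi\big(\sqrt{s+u(w)}\,G\big)\Big|=o_P(1).$$

*The convergence is uniform in $\varphi$, $\mathcal S$, $\theta$ and $\Sigma$.*

*Proof.* Write $E=R^{1/2}(ZZ^H/L-I)R^{1/2}$, where $Z$ is a standard complex Gaussian matrix independent of $A$. Put $E_0=\rho(ZZ^H/L-I)$. By (12), $R^{1/2}=\sqrt\rho\,(I+O(1/\rho))$ w.h.p., so $|E-E_0|=o_P(1)$. We may therefore work with $E_0$.

First, fix $w\ne0$ and put $u=u(w)$. We use Stein's method, which was applied to Wishart matrices in [19]. A *Stein kernel* of a centered random vector $X$ is a random operator $\tau$ such that $\mathbb E\langle X,\nabla\phi(X)\rangle=\mathbb E\langle\tau,\nabla^2\phi(X)\rangle_{HS}$ for all test functions $\phi$. After rescaling, Proposition 3.1 of [18] states that

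$$\mathcal W_2(X,\sqrt u\,G)^2\le\frac nu\,\mathbb E\Big\|\tau-\frac un\mathrm{Id}\Big\|_{HS}^2,$$

where $\mathcal W_2$ is the Wasserstein distance.

For centered quadratic forms in standard Gaussian variables, half the Gram matrix of their gradients is a Stein kernel. For $X_w$ this kernel is

$$\tau(F)=\frac{QF+FQ}{2n},\qquad Q=\frac1K\sum_iw_i^2a_ia_i^H .$$

Its eigenvalues are $(\lambda_k(Q)+\lambda_l(Q))/(2n)$. Since $\mathbb E|a_ia_i^H-I|^2=m$, we obtain

$$\mathcal W_2(X_w,\sqrt u\,G)^2\le\frac{\mathbb E|Q-uI|^2}{u}=\frac{m\sum_iw_i^4}{K^2u}\le\frac{B^2m}{K}\to0 .$$

The matrix $E_0$ has the same form, with $L$ columns and constant weight $\rho\sqrt{m/L}$. It is independent of $X_w$. This proves the claim for each single $w$, uniformly in $w$.

Next, consider the event $\{\|A_{\mathcal S}\|\le c\sqrt K,\ \|Z\|\le c\sqrt L\}$, which holds w.h.p. On it, $\varphi(E_0+X_w)$ is a $(c/m)$-Lipschitz function of $(A_{\mathcal S},Z)$ in the Frobenius norm. Extend this function to the whole space with the same constant. The extension deviates from its mean by $\varepsilon$ with probability at most $2e^{-c\varepsilon^2n}$. By the first step, its mean is within $o(1)$ of the Gaussian expectation in the statement. Since $K=o(n)$, the claim holds simultaneously on any fixed set of $e^{O(K)}$ vectors $w$.

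Finally, apply this conclusion to $\varphi=|\cdot|$, at zero and at the vertices of the unit cube. By convexity, w.h.p. $|X_w|\le c\|w\|_\infty$ for all $w$ supported on $\mathcal S$. A grid of arbitrarily small fixed step now gives the supremum. $\square$

Let $\Lambda\subset(0,\theta_+]$ be a set of bounded cardinality. Let $\Gamma_j$ consist of the vectors with exactly $K$ nonzero entries, all in $\Lambda$, of which $j$ lie outside $\mathcal S$. Put $\Delta(\alpha)=C(t(\alpha))-\alpha r$. This function is continuous, because $t(\cdot)$ is Lipschitz.

**Lemma 4.** *Let $(\mathcal S,\theta,\Sigma)$ have any prior independent of $A$, and let $\pi$ be the law of $\Xi$. Let $g$ be a deterministic mixture of fixed variance. For every $\varepsilon>0$, w.h.p. and simultaneously for $0\le j\le K$,*

$$\sum_{\theta'\in\Gamma_j}g(W-X_{\theta'})\le\exp\big\{-n\,[\,h_\Xi(s)+\Delta(j/K)-\varepsilon\,]\big\}. \tag{14}$$

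*Proof.* Let $f$ be a mixture of fixed variance $v$ that depends only on the unordered collection of inactive columns. We condition on this collection. For fixed $u$, the matrix $V=\Xi+\sqrt{s+u}\,G$ has density $q_{s+u}$. Markov's inequality gives

$$\Pr\{f(V)\ge e^{\delta n}q_{s+u}(V)\}\le e^{-\delta n}\qquad(\delta>0).$$

Together with (13) and Lemma 2, this yields $\ell_f(V)\ge h_\Xi(s)+C(u)-o_P(1)$.

Given $\Xi$, the variable $D_f(V)$ concentrates around its mean $d_\Xi(u)$, which is Lipschitz in $u$. Using a finite grid of values of $u$, we conclude that

$$\tfrac12\ln v+\frac{d_\Xi(u)^2}{2v}\ge h_\Xi(s)+C(u)-o_P(1)$$

uniformly on bounded intervals. Lemma 3, applied to $D_f(\Xi+\cdot)$, then gives

$$\ell_f(\Xi+E+X_w)\ge h_\Xi(s)+C(u(w))-o_P(1) \tag{15}$$

uniformly over $w\in[-\theta_+,\theta_+]^{\mathcal S}$.

Now restrict $j/K$ to an interval $[\alpha,\alpha+\delta]$. Split $\theta'=\theta^{\rm in}+\theta^{\rm out}$ into its parts on and off $\mathcal S$. There are $e^{o(n)}$ choices of $\theta^{\rm in}$ and at most $e^{n(\alpha+\delta)r+o(n)}$ choices of $\theta^{\rm out}$. Take $f$ to be the average of $g(\cdot-X_{\theta^{\rm out}})$ over the latter choices.

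We have $W-X_{\theta^{\rm in}}=\Xi+E+X_w$ with $w=\theta-\theta^{\rm in}$. Since $\theta'$ misses $j$ sources, $u(w)\ge t(j/K)-o(1)$. Summing the bound (15) over $\theta^{\rm in}$ proves (14) on this interval, provided that $\delta r<\varepsilon$. Finitely many such intervals cover $[0,1]$. $\square$

**Lemma 5.** *Given $R=\rho I+M$, the density of $W$ is at most $e^{o(n)}\gamma_s(W-M)$, uniformly over $\|M\|\le b+c_0$ and $\|W\|\le c_0$.*

*Proof.* Let $\zeta_k$ be the eigenvalues of $R^{-1}\hat R$. Up to a factor that depends only on $m$ and $L$, the complex Wishart density is

$$(\det\hat R)^{-m}\exp\Big\{-L\sum_k(\zeta_k-1-\ln\zeta_k)\Big\}.$$

On the stated set, $\zeta_k=1+O(1/\rho)$ and $(\det\hat R)^{-m}=\rho^{-n}e^{o(n)}$. Further,

$$L\sum_k(\zeta_k-1-\ln\zeta_k)=\frac{Lm}{2\rho^2}|W-M|^2\big(1+O(1/\rho)\big)=\frac{n|W-M|^2}{2s}+o(n).$$

So the density equals $z_me^{o(n)}\gamma_s(W-M)$ for some constant $z_m$. Set $M=0$ and integrate over $\|W\|\le c_0$. The $\gamma_s$-measure of this set tends to one, so $z_m\le e^{o(n)}$. $\square$

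**Proof of Theorem 1.**

*Part (a).* The parameter set is compact, the law of the data is continuous in total variation, and there are finitely many decisions. By the minimax theorem, it suffices to show that the Bayes risk tends to zero for every sequence of priors.

Fix $\alpha_0>0$, and let $\Delta_0>0$ be the minimum of $\Delta$ on $[\alpha_0,1]$. Let $\Lambda$ be a grid of small step $\delta$. We estimate $\theta$ by maximizing $q_s(W-X_{\theta'})$ over $\bigcup_j\Gamma_j$.

If $\theta'$ is obtained by rounding $\theta$, Lemmas 1 and 3 give

$$\ell_{q_s}(W-X_{\theta'})\le h_\Xi(s)+c\delta+o_P(1).$$

By Lemma 4, w.h.p. every candidate with $j\ge\alpha_0K$ has $\ell_{q_s}(W-X_{\theta'})\ge h_\Xi(s)+\Delta_0/2$. For small $\delta$, the maximizer therefore misses at most $\alpha_0K$ sources w.h.p. Since $\alpha_0$ is arbitrary, (a) follows.

*Part (b).* Put $u=t(\alpha)$ and choose priors with $I_\pi(u)\to C(u)$. Draw the support and the assignment of powers uniformly, independently of $\Xi$. Reveal the part $\theta^{\rm st}$ of $\theta$ that remains after removing the $\lceil\alpha K\rceil$ weakest sources. By Lemmas 1–3, for every $\varepsilon>0$, w.h.p.

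$$q_s(W-X_\theta)\le e^{n(C(u)+\varepsilon)}\,q_{s+u}(W-X_{\theta^{\rm st}}). \tag{16}$$

Where (12) and (16) hold, Lemma 5 bounds the density of $W$ given $(A,\theta)$ by $e^{o(n)}$ times the right side of (16). This bound does not depend on the hidden sources.

For a fixed set $\hat{\mathcal S}$ of size $K$, the fraction of hidden supports with at most $\delta K$ indices outside $\hat{\mathcal S}$ is at most $e^{-n(\alpha-\delta)r+o(n)}$. Integrating over $W$ gives

$$\Pr\{|\mathcal S\setminus\hat{\mathcal S}|\le\delta K\}\le o(1)+e^{-n[(\alpha-\delta)r-C(u)-\varepsilon-o(1)]}.$$

This tends to zero for small $\delta$ and $\varepsilon$, which proves (b).

*Part (c).* Here $t(\alpha)=\alpha t$, and concavity gives $\Delta(\alpha)\ge\alpha(C(t)-r)$. The first claim follows from (a).

Suppose that $r>C(t)$. Choose priors with $I_\pi(t)\to C(t)$, and draw $\mathcal S$ uniformly and independently of $\Xi$. Let $P_{\mathcal S'}$ be the density of $W$ given $A$ and the support $\mathcal S'$.

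The average of these densities is the density of $W$ given $A$. By Markov's inequality, its value at $W$ is w.h.p. at least $e^{-\varepsilon n}q_{s+t}(W)$. Lemmas 1–3 then give, w.h.p.,

$$\sum_{\mathcal S'}P_{\mathcal S'}(W)\ge\exp\{n[r-C(t)-h_\Xi(s)-2\varepsilon]\}.$$

Call $\mathcal S'$ *regular* if its weight vector $\theta'$ satisfies $\|X_{\theta'}\|\le c_0$. Lemmas 4 and 5, with $g=q_s$, give w.h.p.

$$\sum_{\mathcal S'\text{ regular},\ |\mathcal S'\setminus\mathcal S|=j}P_{\mathcal S'}(W)\le\exp\Big\{n\Big[\frac jK(r-C(t))-h_\Xi(s)+2\varepsilon\Big]\Big\}.$$

Since $\varepsilon$ is arbitrary, the regular supports with $j\le(1-\delta)K$ have vanishing posterior mass for every $\delta>0$. The irregular supports have vanishing expected posterior mass by (12).

Thus a posterior sample $\mathcal S'$ satisfies $\mathbb E|\mathcal S\cap\mathcal S'|=o(K)$. Let $\omega_i$ be the posterior probability that $i\in\mathcal S$. Every estimator obeys

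$$\mathbb E|\hat{\mathcal S}\cap\mathcal S|\le\Big(K\,\mathbb E\sum_i\omega_i^2\Big)^{1/2}=\big(K\,\mathbb E|\mathcal S\cap\mathcal S'|\big)^{1/2}=o(K).$$

*Part (d).* Let $\vartheta\to\sqrt t$ be the common weight. Start with the estimate from (a). Among the supports obtained from it by at most $\alpha_0K$ swaps, minimize $|W-\vartheta X_{\mathcal S'}|$. The true support is w.h.p. a candidate. Any other candidate replaces $\mathcal T\subset\mathcal S$ by $\mathcal T'\subset\mathcal S^c$, where $|\mathcal T|=|\mathcal T'|=j\le2\alpha_0K$.

Put $Y_{\mathcal T}=\sqrt{Km}\,X_{\mathcal T}$ and $k_j=j\ln(eK/j)$. There are at most $e^{k_j}$ subsets $\mathcal T\subset\mathcal S$ of size $j$. A union bound shows that w.h.p. all of them satisfy $\|A_{\mathcal T}\|^2,\|Y_{\mathcal T}\|\le c(m+k_j)$.

The variable $\|Y_{\mathcal T}\|_F$ has second moment $jm^2$. Its variance is $O(m+j)$ by the Gaussian Poincaré inequality. Where the bound on $\|A_{\mathcal T}\|$ holds, it is $c\sqrt{m+k_j}$-Lipschitz. Moreover, $jm^2/(m+k_j)\gg k_j$ uniformly in $j$, because $K=o(m^2)$. The extension argument of Lemma 3 therefore gives, w.h.p. for all $\mathcal T\subset\mathcal S$,

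$$\tfrac12m\sqrt j\le\|Y_{\mathcal T}\|_F\le2m\sqrt j .$$

Condition on $A_{\mathcal S}$ and apply (11) with $F=Y_{\mathcal T}$ and $y=3j\ln N$. W.h.p., all pairs $(\mathcal T,\mathcal T')$ satisfy

$$|\operatorname{tr}Y_{\mathcal T}Y_{\mathcal T'}|\le cjm^2\Big(\frac{\sqrt{j\ln N}}m+\frac{(m+k_j)\ln N}{m^2}\Big)\le\frac{jm^2}8 .$$

The last inequality holds for small $\alpha_0$, because $K\ln N=O(n)$. Taking the inner product of $Y_{\mathcal T}-Y_{\mathcal T'}$ with $Y_{\mathcal T}$ now shows that $|X_{\mathcal T}-X_{\mathcal T'}|^2\ge j/(256K)$.

Next, apply (11) to each $a_i$ with $F=\Xi$. Apply it also, given $A$, to the columns of $Z$ with $F=R^{1/2}X_{\{i\}}R^{1/2}$. Since w.h.p. $\|R\|\le2\rho$ and $\max_i\|a_i\|^2\le2m$, we obtain

$$\max_i|\langle\Xi+E,X_{\{i\}}\rangle|\le c_1\sqrt{\frac{\ln N}{Kn}}\quad\text{w.h.p.},\qquad c_1=c_1(b,s).$$

Consequently,

$$|W-\vartheta X_{\mathcal S'}|^2-|W-\vartheta X_{\mathcal S}|^2\ge\frac{\vartheta j}{K}\Big(\frac{\vartheta}{256}-4c_1\sqrt{\frac{K\ln N}{n}}\Big).$$

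Finally, $\limsup K\ln N/n\le rd/(d-1)$, and $r<\frac12\ln(1+t/s)$. The right side is therefore positive once $t$ exceeds a constant $t_0(b,s,d)$. $\square$

**Proof of Theorem 2.** We use the following known facts for $v>0$ [15, 17, 22]. The spectral distribution of $\Xi+\sqrt v\,G$ converges in probability to $\mu_v$. The Stieltjes transform of $\mu_v$ is bounded and extends continuously to the real line. With $\xi_v(x)=2\,\mathrm{p.v.}\!\int(x-y)^{-1}d\mu_v(y)$, we have, for smooth $\phi$,

$$\frac{d}{dv}\int\phi\,d\mu_v=\frac12\int\phi'\xi_v\,d\mu_v,\qquad\frac d{dv}\chi(\mu_v)=\frac12\int\xi_v^2\,d\mu_v=\frac{2\pi^2}3\int\mu_v(x)^3dx. \tag{17}$$

Also, by Weyl's integration formula, a unitarily invariant set has volume

$$e^{3n/4+o(n)}\int\prod_{k\ne l}|\lambda_k-\lambda_l|\,d\lambda,$$

where the integral runs over its eigenvalue vectors. In particular, for fixed $\eta$ and $z$,

$$\operatorname{vol}\{M:\chi_\eta(M)\le z,\ |M|\le2m^2\}\le e^{n(z+3/4+o(1))}. \tag{18}$$

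*Evaluation of $C$.* Mutual information is convex in the channel, and $I_\pi$ is invariant under unitary conjugation. The Haar prior therefore minimizes (4). For this prior, $q_v$ is unitarily invariant, and $h_\Xi(v)=:\bar h(v)$ does not depend on $\Xi$. By Lemma 1 and (13), $\ell_{q_v}(M)=\bar h(v)+o(1)$ whenever the spectral distribution of $M$ converges to $\mu_v$ in $\mathcal W_2$.

Consider the matrices whose eigenvalues lie within $m^{-2}$ of the $m$ quantiles of $\mu_v$. Because the density is bounded, the $k$th and $l$th quantiles are at least $c|k-l|/m$ apart. Weyl's formula shows that this set has volume $e^{n(\chi(\mu_v)+3/4+o(1))}$. Its $q_v$-measure is at most one, so $\bar h(v)\ge\chi(\mu_v)+3/4-o(1)$.

Conversely, for any $z>\chi_\eta(\mu_v)$, the set in (18) has $q_v$-measure tending to one. By (13), this gives $\bar h(v)\le z+3/4+o(1)$. Letting $\eta\downarrow0$, we conclude that

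$$\bar h(v)\to\chi(\mu_v)+3/4. \tag{19}$$

Equations (17) and (19) prove (8).

*The estimator.* The error probability of (6) is the same for every $\Sigma\in\mathcal N$, so we may use the Haar prior. The Hoffman–Wielandt inequality shows that $\chi_\eta$ is $(1/\eta)$-Lipschitz on $\mathbb H$. Choose $\varepsilon>0$ with $4\varepsilon<\min_{[\alpha_0,1]}\Delta$. Take $\eta$ so small that $\eta^2\le\theta_-$ and $\chi_\eta(\mu_s)+\eta<\chi(\mu_s)+\varepsilon$. Put

$$\mathcal A=\{M:\chi_\eta(M)\le\chi(\mu_s)+\varepsilon,\ |M|\le m^2\}.$$

The criterion in (6) equals $\chi_\eta(W-X_{\theta'})$. By Lemma 3, its value at the rounded true vector is at most $\chi_\eta(\mu_s)+\eta+o_P(1)$. Since $\max_i\|a_i\|^2\le2m$ w.h.p., every candidate also satisfies $|W-X_{\theta'}|\le m^2$. Hence $W-X_{\hat\theta}\in\mathcal A$ w.h.p.

Let $\mathcal A'$ be the $\varepsilon\eta$-neighborhood of $\mathcal A$. Let $g$ be the uniform law on $\mathcal A'$ convolved with $\gamma_v$, where $v=(\varepsilon\eta/2)^2$. Since $\Pr(|G|\le2)\ge1/2$, we have $g\ge1/(2\operatorname{vol}\mathcal A')$ on $\mathcal A$. By (18) and (19),

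$$\ell_g\le\bar h(s)+2\varepsilon+o(1)\quad\text{on }\mathcal A .$$

On the other hand, Lemma 4 shows that w.h.p. $\ell_g(W-X_{\theta'})\ge\bar h(s)+3\varepsilon$ for every candidate that misses at least $\alpha_0K$ sources. So $\hat\theta$ is not such a candidate. $\square$

**Proof of Theorem 3.**

*A uniform bound.* For each fixed $\delta\in(0,1]$, w.h.p.

$$|\langle F,X_{\mathcal T}\rangle|\le c\delta\sqrt{|\mathcal T|/K}+c\sqrt{m/K} \tag{20}$$

for all $|\mathcal T|\le K$ and all $F$ with $\|F\|\le1$ and $|F|\le\delta$. The constant $c$ does not depend on $\delta$. Indeed, these matrices form a symmetric convex body, which has a $1/2$-net of at most $5^n$ points in its own norm. There are $e^{O(n)}$ sets $\mathcal T$. So (20) follows from (11) with $y$ a large multiple of $n$.

*Ideal scores.* Fix a stage $j$ and put $v=s+t_j$. Let $M_0$ be $W$ with the centered contributions of all levels above $j$ removed exactly. Define

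$$f(x)=2\int\operatorname{Re}\frac{d\mu_v(y)}{x-y-i\eta},\qquad F_0=f(M_0),\qquad z_i=K\langle F_0,X_{\{i\}}\rangle .$$

Put $D=\int f\xi_v\,d\mu_v$ and $V=\int f^2d\mu_v$. As $\eta\downarrow0$, both converge to $2C'(t_j)>0$. By (9), we have $\vartheta_jD>\sqrt{2rV}$ for all small $\eta$.

Let $\mathcal T$ be a set of sources of level $k\le j$, and let $\phi'=f$. Lemma 3 gives, uniformly in $\mathcal T$ and in $|\lambda|\le1$,

$$\frac1m\operatorname{tr}\phi(M_0+\lambda X_{\mathcal T})=\int\phi\,d\mu_{v+(2\lambda\vartheta_k+\lambda^2)|\mathcal T|/K}+o_P(1).$$

The second derivative of the left side is bounded by $\|f'\|_\infty|X_{\mathcal T}|^2$, which is w.h.p. at most $c$. We may therefore compare first derivatives at zero. By (17),

$$\frac1K\sum_{i\in\mathcal T}(z_i-\vartheta_kD)=o_P(1)$$

uniformly in $\mathcal T$. Thus all but $o_P(K)$ sources of level $k$ have scores arbitrarily close to $\vartheta_kD$.

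An inactive column is independent of $F_0$. We have $\|F_0\|\le1/\eta$, and $|F_0|^2\to V$ in probability. For fixed $z>0$, apply the Chernoff bound to $a_i^HF_0a_i-\operatorname{tr}F_0$ with parameter $z\sqrt{m/K}/V$, which tends to zero. This gives

$$\Pr(z_i\ge z\mid F_0)\le\exp\Big\{-\frac{z^2n}{2KV}(1+o_P(1))\Big\}=(K/N)^{z^2/(2rV)+o_P(1)}.$$

Choose $z$ strictly between $\sqrt{2rV}$ and $\vartheta_jD$. Then only $o_P(K)$ inactive scores exceed $z$. Apart from $o_P(K)$ exceptions, a fixed gap separates level $j$ from the lower levels and from the inactive columns.

*Actual scores.* Suppose inductively that the earlier stages made $o_P(K)$ errors. Apply (20) with $\delta=1$. After subtracting a multiple of $I$, the actual residual differs from $M_0$ by $o_P(m)$ in nuclear norm. Its spectral distribution therefore converges to $\mu_v$, and the function used in step 4 converges uniformly to $f$.

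By the resolvent identity, $M\mapsto f(M)$ is Lipschitz in nuclear norm. Since $\|F-F_0\|\le2/\eta$, it follows that $|F-F_0|=o_P(1)$. Now apply (20) with arbitrarily small $\delta$. For each $\varepsilon>0$, replacing $F_0$ by $F$ changes only $o_P(K)$ scores by more than $\varepsilon$. Hence stage $j$ also makes $o_P(K)$ errors, which completes the induction.

*The allocation.* Given $r<C(t)$, put

$$t_j=\frac{jt}J,\qquad r_J=\frac tJ\sum_{j=1}^JC'(t_j),\qquad\vartheta_j^2=\frac{r_J}{C'(t_j)},\qquad\beta_j=\frac{t}{J\vartheta_j^2}.$$

Then $\sum_j\beta_j=1$ and $\sum_{i\le j}\beta_i\vartheta_i^2=t_j$. By concavity the levels are nondecreasing, and equal levels can be merged. Since $r_J\to C(t)$, condition (9) holds for large $J$. $\square$
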